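# Trading Rounds for Bits in Distributed Least Squares Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the rows of a least squares problem with $d$ variables and $L$-bit entries are divided among $s$ servers. One round and $\tilde O(sd^2L)$ bits suffice to solve it. Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff, and Ye (STOC 2024) obtain a constant-factor approximation with only $\tilde O(sdL+d^2L)$ bits, but use $O(\log d)$ rounds. We show that this interaction is essentially unavoidable.

Every randomized $r$-round protocol must communicate $\Omega(d^2L\,s^{1/r}/r^7)$ bits, provided that $s,d\ge Cr^3$ and $L\ge Cr^2\log(sd)$ for an absolute constant $C$. The bound holds even in the blackboard model and for approximation factors as large as $2^{L/(16r)}$. A version with an additional loss of $O(r^2\log(sd))$ holds for constant-size entries. We also give an $r$-round constant-factor protocol in the coordinator model that uses $\tilde O(r(sd+d^2s^{1/r})L)$ bits. For $s\le d$ and $r\le\log s$, the bounds agree up to polylogarithmic factors. In particular, with $d$ servers, $\Theta(\log d/\log\log d)$ rounds are necessary and sufficient for near-optimal communication.

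## 1 Introduction

A distributed algorithm pays both for the bits it sends and for the number of times its machines wait for one another. For least squares regression, known protocols economize on one of these resources at a time. Sending every local Gram matrix to a coordinator takes one round and $\tilde O(sd^2L)$ bits [VWW20]. The protocols of [GLP+24] reduce the cost of a constant-factor approximation to $\tilde O(sdL+d^2L)$, which is essentially optimal. They do so by repeatedly refining estimates of which servers hold important rows, and the version based on block leverage scores takes $O(\log d)$ rounds.

For other sampling problems in this model, very little interaction is enough. For example, two rounds give optimal communication for frequency moments [EKM+24]. This suggests the following question: *can near-optimal communication for regression be achieved in a constant number of rounds?* We show that it cannot, and we quantify what each additional round saves.

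**Our setup.** Server $i\in[s]$ holds some of the rows of $M=[A\mid b]$, where $A$ has $d$ columns. We write $M_i$ for its rows. Entries are integers in $\{-2^L+1,\dots,2^L\}$. An *$\alpha$-approximation* is a vector $\hat x$ with $\|A\hat x-b\|\le\alpha\min_x\|Ax-b\|$. Protocols may use shared randomness, and must succeed with probability at least $2/3$ on every input. Their cost is measured in the worst case.

**Definition 1.1 (Coordinator Model).** In each round, all servers simultaneously send messages to a coordinator, which has no input. The coordinator then replies to each server privately. After round $r$ it produces the output. All bits are counted.

**Definition 1.2 (Blackboard Model).** In each round, all servers simultaneously write possibly empty messages on a public blackboard. A message may depend on the writer's input and on everything written in earlier rounds. The output is a function of the blackboard and the shared randomness. Only written bits are counted.

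The coordinator's replies can be computed from a blackboard, so a lower bound in the second model also holds in the first.

### 1.1 Our Contributions

| Source | Rounds | Total communication |
|---|---|---|
| [VWW20] | $1$ | $\tilde O(sd^2L)$ |
| [GLP+24] | $O(\log d)$ | $\tilde O(sdL+d^2L)$ |
| Theorem 1.5 | $r\le\log s$ | $\tilde O(sdL+d^2Ls^{1/r})$ |
| [VWW20] | any | $\tilde\Omega(sd+d^2L)$ |
| [GLP+24] | at most $cL/\log L$ | $\tilde\Omega(sdL)$ |
| Theorem 1.3 | $r$ | $\Omega(d^2Ls^{1/r}/r^7)$ |

*Table 1: Constant-factor least squares regression in the coordinator model. The theorems give the parameter ranges for the new bounds.*

#### 1.1.1 Lower Bounds

The earlier lower bounds in Table 1 do not grow as the number of rounds decreases. They leave open that two rounds already suffice for the optimal cost. Our main result rules this out.

**Theorem 1.3 (Rounds versus Bits).** *There is an absolute constant $C$ such that the following holds whenever $r\ge1$, $s,d\ge Cr^3$, and $L\ge Cr^2\log(sd)$. Every $r$-round blackboard protocol that computes a $2^{L/(16r)}$-approximation uses*
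$$\Omega\big(d^2L\,s^{1/r}/r^7\big)\text{ bits of communication.}$$
*This holds even if every server has at most $d$ rows.*

Long entries are not essential.

**Theorem 1.4 (Small Entries).** *There is an absolute constant $C$ such that the following holds whenever $r\ge1$, $s\ge Cr^3$, and $d\ge Cr^5\log(sd)$. Every $r$-round blackboard protocol that computes an $sd$-approximation uses*
$$\Omega\big(d^2s^{1/r}/(r^9\log(sd))\big)\text{ bits of communication.}$$
*This holds even if all entries lie in $\{-1,0,1,2\}$ and every server has at most $2d$ rows.*

On $n$ rows, an $\alpha$-approximation for $\ell_p$ regression is an $\alpha\sqrt n$-approximation for least squares. Both lower bounds therefore extend to $2$-approximate $\ell_p$ regression, and to computing $\ell_p$ subspace embeddings of $M$ with distortion $2$, for every $p\in[1,\infty]$.

To our knowledge, no earlier lower bound for constant-factor regression with partitioned rows and two or more rounds exceeds $\tilde O(sdL+d^2L)$. The $\Omega(sd^2)$ bound of [LLW23] and the multiparty rank bounds of [SS24] concern matrices that are *sums* of the players' inputs. The one-way bound of [DKS19] has order $d^2$ and concerns two players. The multi-round bounds of [AS15] restrict the form of the algorithm.

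#### 1.1.2 A Matching Protocol

**Theorem 1.5 (Regression in $r$ Rounds).** *For $r\ge1$ and $0<\varepsilon\le1/2$, there is an $r$-round coordinator protocol that uses*
$$\tilde O\big(r\,(sd+d^2s^{1/r}\varepsilon^{-2})\,L\big)\text{ bits of communication}$$
*and, with probability at least $9/10$, finds $H$ with $(1-\varepsilon)M^\top M\preceq H\preceq(1+\varepsilon)M^\top M$. In particular, it computes a $(1+O(\varepsilon))$-approximation.*

Apply Theorem 1.3 when $L\ge Cr^2\log(sd)$, and Theorem 1.4 otherwise. Together with Theorem 1.5, this gives the following.

**Corollary 1.6.** *Let $s\le d$ with $s$ sufficiently large, let $1\le r\le\log s$, and let $L\ge1$. In either model, the $r$-round complexity of $2$-approximate regression on $\mathrm{poly}(d)$ rows is $d^2Ls^{1/r}$ up to $\mathrm{polylog}(d)$ factors. For $s=d$, the number of rounds necessary and sufficient for cost $d^2L\,\mathrm{polylog}(d)$ is $\Theta(\log d/\log\log d)$.*

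Thus the $O(\log d)$ round bound of [GLP+24] can be improved by a factor of order $\log\log d$ when $s=d$, and no further.

### 1.2 Technical Overview

**The protocol.** We combine the block sketches of [GLP+24] with the refinement sampling of [CLM+15]. Collecting about $gd$ sketched rows reduces the sum of the leverage score overestimates by a factor of about $g$. Taking $g\approx s^{1/r}$ gives Theorem 1.5.

**Hidden groups of servers.** The hard instance has random nested groups $S_0\supseteq\dots\supseteq S_r$, each smaller than the last by a factor $g\approx s^{1/r}$. The group $S_\ell$ holds about $d/r$ new linear constraints, written at a much finer scale than those of $S_{\ell-1}$. We show that a protocol cannot locate $S_{\ell+1}$ inside $S_\ell$ until the servers of $S_\ell$ have written about $d^2L$ bits. A protocol with budget well below $gd^2L$ therefore uncovers at most one group per round. Hiding a few important players among many is a familiar strategy for round lower bounds [ANRW15, AK18]. Our main task is to hide them using real linear algebra.

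**Why real inputs are harder to hide.** Over $\mathbb F_2$, Chen and Grossman [CG19] show that random vectors from a hidden subspace, one per player, look uniform to protocols with little communication. Over the reals, a tall Gaussian system can be solved cheaply by iteration, and its solution reveals any server whose data are slightly inconsistent. However, iteration gains precision gradually. We prove that every protocol with a small enough budget has this limitation: within $R$ rounds, it cannot detect a perturbation of size $K^{-200R}$, where $\log K$ plays the role of a word length. A limit on precision in a similar spirit is known for streaming regression with bounded memory [SSV19].

**Proving the precision limit.** We force each server to expose any linear combination of its rows about which it has said too much. This is a continuous version of density restoration from query-to-communication lifting [GLM+16, GPW17]. A Bessel-type inequality then shows that the likelihood of the remaining data has negligible high-frequency content, except near a short list of candidate solutions. A small shift of the hidden solution absorbs the perturbation on the exposed rows. Along this shift, acceptance probabilities are close to bounded polynomials of low degree. As in the polynomial method [NS94], Markov's inequality shows that they change slowly. The same argument shows that the hidden solution avoids the next round's list.

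### 1.3 Notation and Preliminaries

Logarithms are to base $2$. The notation $\tilde O$ hides polylogarithmic factors in $s,d,r,1/\varepsilon$, and the number of rows. We write $\|\cdot\|$ for the Euclidean or operator norm and $\dagger$ for the pseudoinverse. A *Gaussian* vector or matrix has independent $N(0,1)$ entries. We write $\varphi_\sigma$ for the density of $N(0,\sigma^2I)$ on whichever Euclidean space is in use. Protocols on real inputs are assumed measurable.

We use four standard inequalities.

- **(F1)** [Pin94] For independent uniform signs $\theta_j$ and fixed vectors $v_j$, we have $\Pr[\|\sum\theta_jv_j\|^2>\Lambda\sum\|v_j\|^2]\le2e^{-\Lambda/2}$.
- **(F2)** [Mau03] If $X\ge0$ and $\mathbb EX^2\le3(\mathbb EX)^2$, then the average of $q$ independent copies is below $\mathbb EX/2$ with probability at most $e^{-q/24}$.
- **(F3)** [Tro12] Consider a sum of independent positive semidefinite matrices of dimension at most $D$, each of norm at most $\delta$. Suppose its expectation has all eigenvalues in $[1-\varepsilon/2,1]$, where $\varepsilon\le1/2$. The sum has an eigenvalue above $x\ge6$ with probability at most $D2^{-x/\delta}$. It has an eigenvalue outside $[1-\varepsilon,1+\varepsilon]$ with probability at most $2De^{-\varepsilon^2/(12\delta)}$.
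- **(F4)** (A. A. Markov) If a real polynomial $F$ of degree $n$ satisfies $|F|\le c$ on an interval of length $T$, then $|F'|\le2n^2c/T$ on that interval.

## 2 Regression in $r$ Rounds in the Coordinator Model

This section proves Theorem 1.5.

### 2.1 Sampling from Blocks

Let $D=d+1$ and $\Gamma=M^\top M$. The block leverage score of server $i$ is $\tau_i=\operatorname{Tr}(\Gamma^\dagger M_i^\top M_i)$, and $\sum_i\tau_i\le D$. A *sample* from server $i$ is a vector $M_i^\top\theta$, where $\theta$ consists of independent uniform signs. It takes $\tilde O(dL)$ bits to send.

Let $\Lambda=\lceil C'\log(sDr/\varepsilon)\rceil$ for a large constant $C'$. Given overestimates $\hat\tau_i\ge\tau_i$, *sampling at rate $\beta$* means that server $i$ sends $q_i=(\lfloor\beta\hat\tau_i\rfloor+1)\Lambda^2$ samples. Let $H_i$ be the average of their outer products, and let $H=\sum_iH_i$.

**Lemma 2.1.** *If $\beta\sum_i\hat\tau_i\le12sD/\varepsilon^2$, then the following hold with probability at least $1-1/(10r)$.*

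1. *For every $i$, $\operatorname{Tr}(\Gamma^\dagger H_i)\ge\tau_i/2$.*
2. *If $\beta\le1$, then $H\preceq(6/\beta)\Gamma$.*
3. *If $\beta=\varepsilon^{-2}$, then $(1-\varepsilon)\Gamma\preceq H\preceq(1+\varepsilon)\Gamma$.*

*Proof.* Work on the range of $\Gamma$. A normalized sample $z=\Gamma^{-1/2}M_i^\top\theta$ has $\mathbb E\|z\|^2=\tau_i$ and $\mathbb E\|z\|^4\le3\tau_i^2$. Part 1 follows from (F2).

Replace $z$ by $0$ whenever $\|z\|^2>\Lambda\tau_i$. By (F1), no sample is affected except with probability $2e^{-\Lambda/2}\sum_iq_i$. By Cauchy–Schwarz, the truncation lowers $\mathbb E[\Gamma^{-1/2}H\Gamma^{-1/2}]=I$ by a positive semidefinite matrix of norm at most $3De^{-\Lambda/4}\le\varepsilon/2$. Each summand $zz^\top/q_i$ now has norm at most $1/(\beta\Lambda)$. Parts 2 and 3 follow from (F3). ∎

### 2.2 Proof of Theorem 1.5

Let $g=12s^{1/r}$, start with $\hat\tau_i=D$, and write $T=\sum_i\hat\tau_i$. In each of the first $r-1$ rounds, sample at rate $\beta=\min\{1,gD/T\}$. The coordinator then sets
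$$\hat\tau_i\leftarrow(12/\beta)\operatorname{Tr}(H^\dagger H_i)$$
and tells each server its next sample count.

For $z$ in the range of $H$, we have $z^\top H^\dagger z=\sup_x(2z^\top x-x^\top Hx)$. Part 2 of Lemma 2.1 therefore gives $\operatorname{Tr}(H^\dagger H_i)\ge(\beta/6)\operatorname{Tr}(\Gamma^\dagger H_i)$. By part 1, the new values are again overestimates. Their sum is at most $12D/\beta=\max\{12D,\,T/s^{1/r}\}$.

After $r-1$ rounds we have $T\le gD$. In the last round, sample at rate $\varepsilon^{-2}$ and output $H$, which is correct by part 3. Each round uses at most $\Lambda^2(s+gD/\varepsilon^2)$ samples and $\tilde O(s)$ bits of replies. Minimizing $z^\top Hz$ over $z=(x,-1)$ gives the regression solution. ∎

## 3 Lower Bounds

We state our lower bound primitive, deduce Theorems 1.3 and 1.4 from it, and then prove it.

### 3.1 The Lower Bound Primitive

**Problem 3.1 (Offset Detection).** Fix offsets $a=(a_1,\dots,a_t)$ with $a_i\in\mathbb R^m$. Draw independent Gaussian $u\in\mathbb R^k$, $G_i\in\mathbb R^{m\times k}$, and $e_i\in\mathbb R^m$. Under the distribution $P^a$, server $i\in[t]$ receives $G_i$ and
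$$y_i=G_iu+a_i+\sigma e_i.$$
The servers wish to distinguish $P^a$ from $P^0$.

Call a transcript *light* if $\sum_i\lfloor c_i/(k\log K)\rfloor<m$, where $c_i$ is the total number of bits written by server $i$ and $K$ is the parameter below.

**Theorem 3.2.** *Let $t,m,k,R,K$ be positive integers and let $0<\sigma\le1$. Suppose that*
$$R\le k,\qquad 42m\le k,\qquad K\ge1000t^2k^2,\qquad (K/\sigma)^m\le K^k .$$
*If $\|a\|\le K^{-200R}$, then for every deterministic $R$-round blackboard protocol and every set $\mathcal T$ of light transcripts,*
$$|P^0[\mathcal T]-P^a[\mathcal T]|\le4R/K .$$

### 3.2 Reduction to Linear Regression

#### 3.2.1 The Hard Distribution

Set
$$R=r+1,\qquad k=\lfloor d/R\rfloor,\qquad D=Rk+1,\qquad m=\lfloor k/(400R^2)\rfloor,$$
$$K=2^{\lfloor L/(400R^2)\rfloor},\qquad \eta=K^{-201R},\qquad \sigma=\eta^{R+1},\qquad B=\tfrac12mk\log K.$$
For large $C$, we have $m\ge1$ and $K\ge(sd)^{10}$. Each server receives $m$ rows with $D$ columns, the last column being $b$. We pad $A$ with zero columns if necessary.

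Let $t_*=\lceil D/m\rceil=O(r^3)$ and $g=\lfloor(s/t_*)^{1/r}\rfloor\ge1$. Since $t_*^{1/r}=O(1)$, we have $g=\Omega(s^{1/r})$. Let $S_0$ consist of the first $t_*g^r$ servers. For $\ell<r$, let $S_{\ell+1}$ be a uniformly random subset of $S_\ell$ of size $|S_\ell|/g$.

For $0\le\ell\le r$, define the $k\times D$ matrix
$$W_\ell=[\,0_{k\times\ell k}\mid I_k\mid U_\ell\,],$$
where $U_\ell$ is Gaussian. The *level-$\ell$ data* of a server $i\in S_\ell$ is $Y_i^\ell=G_i^\ell W_\ell$, where $G_i^\ell\in\mathbb R^{m\times k}$ is Gaussian. For the analysis we add a level $R$, with $Y_i^R=[\,0\mid\chi_i\,]$ for $i\in S_r$, where $\chi_i\in\mathbb R^m$ is Gaussian. All other $Y_i^\ell$ are zero. Let $E_i\in\mathbb R^{m\times D}$ be Gaussian. All these Gaussian objects are independent of each other and of the sets.

For $0\le\ell\le R$, the distribution $\mathcal D_\ell$ is defined by
$$X_i=\sigma E_i+\sum_{j\le\ell}\eta^jY_i^j,\qquad M_i=\operatorname{round}(X_i/\sigma),$$
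with entries clipped to the allowed range. The hard distribution is $\mathcal D_r$.

Call an outcome *typical* if each $U_\ell$, and each of the stacked matrices $E$ and $Y^\ell$, has Frobenius norm at most $K$. Each has expected squared norm at most $2sd^3$, so an outcome is typical except with probability $1/K$. No clipping occurs on typical outcomes, because the rounded entries are then at most $K^2/\sigma\le K^{400R^2-1}$ in absolute value. The rounding error has Frobenius norm at most $K$.

#### 3.2.2 Deeper Levels Are Invisible

**Lemma 3.3.** *Fix $S_0,\dots,S_r$, and let $0\le\ell<\ell'\le R$. Consider a deterministic blackboard protocol with at most $R$ rounds, which may depend on these sets. Let $\mathcal T$ be a set of transcripts in which the messages of $S_\ell$ form a light transcript. Then*
$$|\mathcal D_\ell[\mathcal T]-\mathcal D_{\ell'}[\mathcal T]|\le5RD/K.$$

*Proof.* Condition on levels $\ell+1,\dots,\ell'$. Their norms are at most $K$ except with probability $1/K$. They affect only servers in $S_\ell$, and only the columns occupied by $U_\ell$. We pass from $\mathcal D_\ell$ to $\mathcal D_{\ell'}$ by adding them one column at a time.

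Consider the step for column $c$. Let $u$ be the corresponding column of $U_\ell$, and let $e_i$ be column $c$ of $E_i$. Condition on everything except $u$ and $(G_i^\ell,e_i)_{i\in S_\ell}$. For $i\in S_\ell$, column $c$ of $X_i$ is a fixed vector plus $\eta^\ell y_i$, where
$$y_i=G_i^\ell u+a_i+\sigma\eta^{-\ell}e_i .$$
Before the step $a=0$, and after it $a$ is a fixed vector with $\|a\|\le2\eta K\le K^{-200R}$. The other columns of $X_i$ are fixed functions of $G_i^\ell$.

Servers outside $S_\ell$ have fixed inputs, so their messages are determined by the earlier messages of $S_\ell$. We thus have a protocol for Problem 3.1 with $t=|S_\ell|$. Our parameters satisfy the hypotheses of Theorem 3.2, since $K/\sigma\le K^{400R^2}$. Each of the at most $D$ steps changes the probability by at most $4R/K$. ∎

#### 3.2.3 Proof of Theorem 1.3

Let $\Pi$ be a protocol of cost $c_\Pi$. Fix its randomness so that it succeeds with probability at least $2/3$ under $\mathcal D_r$. Let $\mathcal B_\ell$ be the event that the servers of $S_\ell$ write at least $B$ bits during the first $\ell$ rounds. The event $\mathcal B_0$ is empty.

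We will run $\ell$ rounds of $\Pi$ and append one round in which each server writes $x\le\frac12k\log K$ bits. For such $x$,
$$\Big\lfloor\frac{c+x}{k\log K}\Big\rfloor\le\frac{2c}{k\log K}.$$
Hence, outside $\mathcal B_\ell$, the resulting messages of $S_\ell$ form a light transcript.

**At most one group is reached per round.** Let $\ell<r$. In the appended round, each server of $S_{\ell+1}$ writes the length of its next message in $\Pi$, capped at $\lceil B\rceil$. This transcript determines whether $\mathcal B_{\ell+1}\setminus\mathcal B_\ell$ occurs, so Lemma 3.3 applies to that event.

Under $\mathcal D_\ell$, the inputs are independent of $S_{\ell+1}$ given $S_\ell$. The servers of $S_{\ell+1}$ therefore write at most $c_\Pi/g$ bits of $\Pi$ in expectation. Averaging Lemma 3.3 over the sets gives
$$\mathcal D_r[\mathcal B_{\ell+1}\setminus\mathcal B_\ell]\le\frac{c_\Pi}{gB}+\frac{5RD}{K}.\tag{3.1}$$

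**The last group must be reached.** Run all of $\Pi$, obtaining $\hat x$. In the appended round, each server $i\in S_r$ writes one bit, accepting if $\|M_i(\hat x,-1)\|\le K^{103R}$.

First consider a typical outcome of $\mathcal D_r$. Back substitution gives a vector $z$ with last coordinate $-1$ such that $W_\ell z=0$ for all $\ell\le r$ and $\|z\|\le(1+K)^R$. Only the noise and the rounding contribute to $Mz$. The optimal residual is thus at most $2K(1+K)^R\le K^{3R}$. Since $2^{L/(16r)}\le K^{100R}$, all servers accept whenever $\Pi$ succeeds.

Now consider $\mathcal D_R$. The servers of $S_r$ hold at least $D$ rows. On these rows, choose a unit vector $w$ orthogonal to the first $D-1$ columns of $M$. These columns do not depend on $\chi$, so we can choose $w$ independently of $\chi$. Conditioned on everything except $\chi$, the inner product of $w$ with the last column of $X/\sigma$ is normal with standard deviation $\eta^R/\sigma=K^{201R}$. Except with probability $2/K$, every $x$ therefore has residual at least
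$$K^{201R-1}-K>\sqrt s\,K^{103R}$$
on these rows, and some server rejects.

By Lemma 3.3 with $\ell=r$ and $\ell'=R$,
$$\mathcal D_r[\Pi\text{ succeeds and }\mathcal B_r\text{ does not occur}]\le(5RD+3)/K.\tag{3.2}$$
Summing (3.1) over $\ell<r$ and adding (3.2) gives $\frac23\le\frac{rc_\Pi}{gB}+\frac16$. Hence $c_\Pi\ge gB/(2r)$. Finally, $k=\Theta(d/r)$, $m=\Theta(d/r^3)$, and $\log K=\Theta(L/r^2)$, so $B=\Theta(d^2L/r^6)$. ∎

### 3.3 Reduction to Small Entries

*Proof of Theorem 1.4.* Let $L'=\lceil C'r^2\log(sd)\rceil$ for a large constant $C'$. Put $J=2L'$ and $D'=\lfloor d/(J+1)\rfloor$. Take an instance $M'=[A\mid-b]$ with $D'$ columns, $L'$-bit entries, at most $d$ rows per server, and optimal residual $\mathrm{OPT}$. Write $M'_{pj}=\sum_{l=0}^Jc_{pjl}2^l$ with $c_{pjl}\in\{-1,0,1\}$.

The new instance has variables $x_{j,l}$ for $j\in[D']$ and $0\le l\le J$. The owner of row $p$ creates the equation $\sum_{j,l}c_{pjl}x_{j,l}=0$. The first server also creates the equations
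$$2x_{j,l}-x_{j,l+1}=0\quad(l<J),\qquad x_{D',J}=1.$$
If $z^*$ is optimal for $M'$ with last coordinate $1$, then $x_{j,l}=2^{l-J}z_j^*$ has residual $2^{-J}\mathrm{OPT}$. Since $\mathrm{OPT}\le\sqrt{sd}\,2^{L'}$, an $sd$-approximation $x$ has residual
$$\rho\le sd\,2^{-J}\mathrm{OPT}\le1/2.$$
Thus $x_{D',J}\ge1/2$. Downward induction on $l$ gives $|x_{j,l}-2^{l-J}x_{j,J}|\le\rho$. The vector $z_j=x_{j,J}/x_{D',J}$ has last coordinate $1$ and satisfies
$$\|M'z\|\le2^{J+1}\big(\rho+d\sqrt{sd}\,\rho\big)\le4(sd)^3\,\mathrm{OPT}\le2^{L'/(16r)}\,\mathrm{OPT}.$$
Theorem 1.3 in dimension $D'-1$ now gives the bound $\Omega(d^2s^{1/r}/(r^7L'))$. ∎

### 3.4 Proof of Theorem 3.2

Throughout, $N=K^k$. It suffices to prove $P^0[\mathcal T]\le P^a[\mathcal T]+4R/K$. For the reverse inequality, let each server first add $a_i$ to $y_i$, and use the offset $-a$.

#### 3.4.1 Exposing Rows

We augment the protocol with announcements that its own messages ignore. In round $0$, all of $y=(y_1,\dots,y_t)$ is made public, and each server announces one bit saying whether $\|G_i\|\le K$. In each later round, a server sends its message, makes some *exposures*, and then announces "stop". An exposure is a pair $(v,G_i^\top v)$, where $v$ is a unit vector orthogonal to the span $V_i\subseteq\mathbb R^m$ of the directions it has exposed before. We call $G_i^\top v$ an *exposed row*. The *history* $h$ consists of $y$ and all messages and announcements so far.

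In the *reference experiment*, $y$ is fixed and the $G_i$ are independent Gaussian matrices. The *state* $\mu_i$ is the conditional law of $G_i$ given $h$ in this experiment. Each announcement depends only on the speaker's matrix, its private coins, and the earlier history. Consequently the joint conditional law is $\prod_i\mu_i$, and $\mu_i$ changes only when server $i$ speaks. Let $w_i$ be the density of $\mu_i$ relative to a Gaussian matrix conditioned on the exposures of server $i$.

Here is the exposure rule, with the index $i$ omitted. For a unit vector $v\in V^\perp$, let $p_v$ be the density of $G^\top v$ under $\mu$, relative to the Gaussian measure on $\mathbb R^k$. Call $v$ *heavy for $G$* if $p_v(G^\top v)>N^{12}$.

> If the heavy vectors have measure greater than $N^{-6}$ under the uniform distribution on the unit sphere of $V^\perp$, expose a uniformly random heavy vector, update the state, and repeat. Otherwise, or if $V^\perp=\{0\}$, announce "stop" and update the state.

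This rule does not use anything that other servers say in the current round.

To analyze one server, let $Q_i$ be obtained from $P^0$ by replacing $y_i$ with an independent uniform point of $[-K,K]^m$. Under $Q_i$, the matrix $G_i$ is independent of $u$, $y$, and the other matrices. Its conditional law given these and the history is therefore $\mu_i$. Since $(2K)^m\varphi_\sigma\le(K/\sigma)^m\le N$ on $\mathbb R^m$, every event $\mathcal E$ satisfies
$$P^0[\mathcal E\text{ and }\|y_i\|\le K]\le N\,Q_i[\mathcal E].\tag{3.3}$$

**Lemma 3.4.** *Except with $Q_i$-probability $N^{-2}$, server $i$ makes at most $\lfloor c_i/\log N\rfloor$ exposures.*

*Proof.* Let $\rho$ count its exposures so far. Treat its round-$0$ bit as a message, and define
$$\Psi=(\sup w)\cdot(N^6/2)^\rho\cdot2^{-\#\text{stops}}\prod_{\text{its messages }x}2^{-2|x|-1}.$$
We claim that $\Psi$ is a supermartingale. A message of conditional probability $p$ multiplies $\sup w$ by at most $1/p$. Since $\sum_x2^{-2|x|-1}=1$ over all binary strings, a message does not increase $\Psi$ in expectation.

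In one step of the exposure rule, the outcome "stop" similarly contributes at most $\Psi/2$ to the expectation. Let $q(v\mid G)\le N^6$ be the density with which $v$ is exposed, set to zero if the server stops. Let $p(v,z)$ be the density of the exposure $(v,z)$ relative to the product of the uniform and Gaussian measures. By Bayes' rule, the new density is $q(v\mid G)w(G)/p(v,z)$.

We have $p(v,z)>0$ only if $p_v(z)>N^{12}$. Such pairs have product measure at most $N^{-12}$, since each $p_v$ has mean $1$. Exposures therefore contribute at most $(N^6/2)\cdot N^6\cdot N^{-12}\Psi=\Psi/2$. This proves the claim.

Initially $\Psi=1$, so its final value is below $N^2$ except with probability $N^{-2}$. As $\sup w\ge1$, we then have
$$N^{5\rho}<N^2\,2^{2c_i+2R+3}<N^{5+2\lfloor c_i/\log N\rfloor}.$$
Since $\rho$ is an integer, the lemma follows. ∎

**Definition 3.5.** A state $\mu$ with $V^\perp\ne\{0\}$ is *spread* if one can discard a set of pairs $(v,G)$ so that the following hold.

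1. For independent $G\sim\mu$ and uniform unit $v\in V^\perp$, the pair is discarded with probability at most $N^{-6}$.
2. For every $v$, the subprobability law of $G^\top v$ on the remaining pairs has density at most $N^{14}$ relative to the Gaussian measure.

Suppose $V^\perp\ne\{0\}$ and a stop has conditional probability at least $N^{-2}$. Then the new state is spread: discard the pairs in which $v$ was heavy for $G$. The state after announcing $\|G\|\le K$ in round $0$ is also spread, because its density is at most $2$.

#### 3.4.2 Two Properties of Spread States

The first property keeps the exposed rows well conditioned.

**Lemma 3.6.** *Let $\mu$ be spread and supported on $\|G\|\le K$. Let $F\subseteq\mathbb R^k$ be a subspace of dimension at most $m$. Except with $\mu$-probability $N^{-2}$, every unit $v\in V^\perp$ satisfies $\operatorname{dist}(G^\top v,F)\ge K^{-40}$.*

*Proof.* A Gaussian vector is within $2K^{-40}$ of $F$ with probability at most $K^{-39(k-m)}\le N^{-19}$. For a random pair $(v,G)$, the corresponding probability for $G^\top v$ is thus at most $N^{-6}+N^{14-19}\le2N^{-5}$.

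If $G$ violates the conclusion at $v_0$, then $G^\top v$ is within $2K^{-40}$ of $F$ whenever $\|v-v_0\|\le K^{-41}$. The sphere is covered by $(3K^{41})^m\le N$ such caps, so this cap has measure at least $1/N$. The probability of a violation is at most $2N^{-4}$. ∎

The second property controls high frequencies. With $m'=\dim V^\perp$, define a measure on $V^\perp$ by
$$\kappa(d\lambda)=(2\pi)^{-m'}e^{-\sigma^2\|\lambda\|^2/2}\,d\lambda.$$
It is rotation invariant and has total mass at most $\sigma^{-m}\le N$. Call $x\in\mathbb R^k$ *$\zeta$-rough* for $\mu$ if
$$\int_{\|\lambda\|>K/\zeta}\Big|\mathbb E_{G\sim\mu}\,e^{-\mathrm i\lambda^\top Gx}\Big|\,\kappa(d\lambda)>N^{-4}.$$
For spread $\mu$, let $\mathcal N(\mu,\zeta)$ be the set of points within distance $\zeta$ of a $\zeta$-rough point. For other states, let this set be empty.

**Lemma 3.7.** *The set $\mathcal N(\mu,\zeta)$ is covered by $N^{25}$ balls of radius $2\zeta$.*

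*Proof.* It suffices to show that a spread state cannot have $n=N^{25}$ rough points $x_1,\dots,x_n$ at pairwise distance at least $\zeta$. Suppose it does.

Fix $\lambda=\|\lambda\|v$ with $\|\lambda\|>K/\zeta$. In Gaussian $L^2(\mathbb R^k)$, the functions $\omega_j(z)=e^{-\mathrm i\|\lambda\|z^\top x_j}$ have norm $1$. Their pairwise inner products are
$$e^{-\|\lambda\|^2\|x_j-x_l\|^2/2}\le e^{-K^2/2}\le1/n.$$
Their Gram matrix therefore has norm at most $2$.

Let $\tilde p_v$ be the density in part 2 of Definition 3.5. Its squared $L^2$ norm is at most $N^{14}$, so $\sum_j|\langle\tilde p_v,\omega_j\rangle|^2\le2N^{14}$. The average of $|\langle\tilde p_v,\omega_j\rangle|$ over $j$ is then at most $\sqrt2N^{-11/2}$.

By rotation invariance of $\kappa$, the discarded pairs contribute at most $N\cdot N^{-6}$ to each roughness integral. The average of these integrals is thus at most $N(\sqrt2N^{-11/2}+N^{-6})<N^{-4}$, a contradiction. ∎

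#### 3.4.3 Shifting the Hidden Solution

Let $\zeta_j=K^{-62(j+1)}$. If $h$ is the history at the end of round $j$, call $(h,u)$ *good at stage $j$* when the following hold.

- **(G1)** $\|u\|\le K$, every $\|y_i\|\le K$, and every server announced $\|G_i\|\le K$.
- **(G2)** Fewer than $m$ rows have been exposed in total, and every $\mu_i$ is spread.
- **(G3)** The matrix $Z$ of all exposed rows satisfies $\|Z^\top x\|\ge K^{-42j}\|x\|$ for all $x$.
- **(G4)** $u\notin\mathcal N(\mu_i,\zeta_j)$ for every $i$.

**Lemma 3.8.** *Let $\mathcal E$ be a set of pairs that are good at stage $j$. Let $\|a\|\le\zeta_j/K^5$, and let $\Delta=\Delta(h)$ satisfy $\|\Delta\|\le\zeta_j/K^5$. Suppose that, in every history occurring in $\mathcal E$, each exposure $(v,z)$ of each server $i$ satisfies $z^\top\Delta=-v^\top a_i$. Then*
$$P^0[(h,u)\in\mathcal E]\le P^a[(h,u-\Delta)\in\mathcal E]+1/K.$$

*Proof.* For $0\le\xi\le K^2$, let $p(\xi)=P^{\xi a}[(h,u-\xi\Delta)\in\mathcal E]$. We approximate $p$ by a polynomial.

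Let $\nu$ be the measure on histories obtained by giving $y$ Lebesgue measure and running the reference experiment. Since the conditional law of the matrices in that experiment is $\prod_i\mu_i$, a translation of $u$ gives
$$p(\xi)=\int_{\mathcal E}\varphi_1(u+\xi\Delta)\prod_i\mathbb E_{G\sim\mu_i}\varphi_\sigma\big(y_i-\xi a_i-G(u+\xi\Delta)\big)\,d\nu\,du.$$
Split the $i$th Gaussian density along $V_i\oplus V_i^\perp$. For an exposure $(v,z)$, the component of its argument along $v$ is $v^\top y_i-z^\top u$, which depends on neither $G$ nor $\xi$. By Fourier inversion on $V_i^\perp$, the $i$th factor is therefore $\psi_if_i(\xi)$, where $0\le\psi_i\le\sigma^{-m}$ is independent of $\xi$ and
$$f_i(\xi)=\int\mathbb E_{G\sim\mu_i}\Big[e^{\mathrm i\lambda^\top(y_i-Gu)}\,e^{-\mathrm i\xi\lambda^\top(a_i+G\Delta)}\Big]\kappa_i(d\lambda)\ge0.$$

**Approximating each factor.** By (G4), the point $u+\xi\Delta$ is not $\zeta_j$-rough. Frequencies with $\|\lambda\|>K/\zeta_j$ thus contribute at most $N^{-4}$. For the other frequencies, (G1) gives
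$$|\xi\lambda^\top(a_i+G\Delta)|\le K^2\cdot\frac K{\zeta_j}\cdot(1+K)\frac{\zeta_j}{K^5}\le\frac2K.$$
Replacing the second exponential by its first $5k$ Taylor terms incurs error at most $(2/K)^{5k}/(5k)!\le N^{-5}$. Integrating and taking real parts gives a polynomial $q_i$ of degree less than $5k$ with $|f_i-q_i|\le2N^{-4}$ on $[0,K^2]$.

**Obtaining relative error.** Define
$$I(\xi)=\int_{\mathcal E}\varphi_1(u+\xi\Delta)\prod_i\psi_i\,\big(f_i(\xi)+N^{-3}\big)\,d\nu\,du.$$
Enlarge $P^{\xi a}$ by adding $\sigma^{-m}N^{-3}$, on the cube $[-K,K]^m$, to the conditional density of each $y_i$. The enlarged measure gives the event $(h,u-\xi\Delta)\in\mathcal E$ mass at least $I(\xi)$. Its total mass is
$$\big(1+(2K/\sigma)^mN^{-3}\big)^t\le(1+1/N)^t\le1+2t/N.$$
Hence $p(\xi)\le I(\xi)\le p(\xi)+2t/N$. Now let
$$F(\xi)=\int_{\mathcal E}\varphi_1(u)\prod_i\psi_i\,\big(q_i(\xi)+N^{-3}\big)\,d\nu\,du.$$
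Each ratio $(q_i+N^{-3})/(f_i+N^{-3})$ lies in $[1-2/N,1+2/N]$. Since $\|u\|\le K$ and $\|\xi\Delta\|\le K^{-3}$, the two Gaussian factors agree within a factor $e^{2/K^2}$. The integrands of $F$ and $I$ therefore agree within a factor $e^{3/K^2}$. In particular, the integral defining $F$ converges for all $\xi\in[0,K^2]$. By Lagrange interpolation, $F$ is a polynomial of degree at most $5kt$. Moreover, $|F-p|\le5/K^2$ on this interval.

**Applying Markov's inequality.** We have $|F|\le2$ on $[0,K^2]$, so (F4) gives $|F'|\le100k^2t^2/K^2\le1/(10K)$. Thus
$$p(0)\le p(1)+\frac{10}{K^2}+\frac1{10K}\le p(1)+\frac1K.\qquad∎$$

Taking $a=0$ shows that the hidden solution is too uncertain to fall near the next round's rough points.

**Lemma 3.9.** *Let $1\le j\le R$. Under $P^0$, the probability that stage $j-1$ is good and (G4) fails at stage $j$ is at most $1/K+2t/N$.*

*Proof.* Let $h$ be the history after round $j-1$. Draw $G_i\sim\mu_i$, run round $j$ for server $i$, and call its new state $\mu_i'$. Define
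$$\pi_i(h,x)=\Pr[x\in\mathcal N(\mu_i',\zeta_j)].$$
Let $\mathcal E$ consist of the pairs $(h,u)$ that are good at stage $j-1$ and have $\pi_i(h,u)>N^{-2}$ for some $i$.

If $h$ has fewer than $m$ exposures, choose $\Delta$ uniformly from the ball of radius $\zeta_{j-1}/K^5$ in $\ker Z$, a space of dimension at least $k/2$. Otherwise set $\Delta=0$. In the first case, Lemma 3.7 gives, for every $u$,
$$\mathbb E_\Delta\,\pi_i(h,u-\Delta)\le N^{25}\big(2K^5\zeta_j/\zeta_{j-1}\big)^{k/2}\le N^{25}K^{-28k}=N^{-3}.$$
It follows that $(h,u-\Delta)\in\mathcal E$ with probability at most $t/N$. Apply Lemma 3.8 with $a=0$ for each fixing of the randomness used to choose $\Delta$, and average. We obtain $P^0[\mathcal E]\le t/N+1/K$.

Under $Q_i$, the event that $\pi_i(h,u)\le N^{-2}$ and yet $u\in\mathcal N(\mu_i',\zeta_j)$ has probability at most $N^{-2}$. By (3.3) and a union bound over $i$, these events contribute at most another $t/N$. ∎

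#### 3.4.4 Completing the Proof

We first bound the $P^0$-probability that the transcript is light but stage $R$ is not good.

**Condition (G1).** By second moments, it fails with probability at most $(k+3tmk)/K^2\le1/K$. In the remaining estimates we intersect with (G1), so that (3.3) applies.

**Condition (G2).** By Lemma 3.4, a light transcript has fewer than $m$ exposures except with probability $t/N$. Each server takes at most $m+R$ steps of the exposure rule. Some stop therefore has conditional probability below $N^{-2}$ with $P^0$-probability at most $t(m+R)/N$. Outside these events, (G2) holds at every stage.

**Condition (G3).** For server $i$ and round $j$, let $F_i$ be the span of all rows exposed before round $j$, together with the rows exposed by other servers in round $j$. Under $Q_i$, this space is independent of $G_i$ given the earlier history, because servers speak simultaneously. Apply Lemma 3.6 to the state before round $j$ whenever its hypotheses hold. All these applications succeed except with $P^0$-probability $tR/N$.

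Together with (G1) and (G2), they imply (G3) by induction on $j$. Split a coefficient vector $x$ into a part $x_0$ for the old rows and parts $x_i$ for the new rows of each server. Put $\omega=\|Z^\top x\|$. The contribution of $x_i$ is $G_i^\top v_i$, where $\|v_i\|=\|x_i\|$ and $v_i$ is orthogonal to the old directions of server $i$. All other contributions lie in $F_i$, so $\|x_i\|\le K^{40}\omega$. The old rows then contribute a vector of norm at most $(1+tK^{41})\omega$. Therefore
$$\|x\|\le tK^{40}\omega+K^{42(j-1)}(1+tK^{41})\omega\le K^{42j}\omega.$$

**Condition (G4).** At stage $0$, given (G1), every state is the same fixed measure. By Lemma 3.7, the Gaussian vector $u$ violates (G4) with probability at most $N^{25}(2\zeta_0)^k\le1/N$. Lemma 3.9 bounds the probability of a first failure at each later stage.

The terms with denominator $N$ sum to at most $K/N\le1/K$. Hence
$$P^0[\text{the transcript is light and stage }R\text{ is not good}]\le(R+2)/K.$$

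Finally, let $\mathcal E$ consist of the pairs that are good at stage $R$ and whose transcript lies in $\mathcal T$. If $h$ satisfies (G3), let $\Delta(h)$ be the minimum-norm solution of the equations $z^\top\Delta=-v^\top a_i$, one for each exposure. Otherwise set $\Delta(h)=0$. Each server's exposed directions are orthonormal, so the right-hand side has norm at most $\|a\|$. Thus
$$\|\Delta\|\le K^{42R}\|a\|\le K^{-158R}\le\zeta_R/K^5.$$
The transcript is determined by $h$, so Lemma 3.8 gives $P^0[\mathcal E]\le P^a[\mathcal T]+1/K$. Altogether,
$$P^0[\mathcal T]\le P^a[\mathcal T]+(R+3)/K\le P^a[\mathcal T]+4R/K.\qquad∎$$

## 4 Conclusion and Future Directions

For $s\le d$, our results determine the cost of constant-factor regression at every $r\le\log s$, up to polylogarithmic factors. Two questions remain open.

**Well-conditioned inputs.** Our instances use scales that range over a factor of $(sd)^{\Omega(r^2)}$. Are $\Omega(\log d/\log\log d)$ rounds still needed when the condition number is polynomial?

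**Low-rank approximation.** The low-rank protocol of [GLP+24] runs a sampling procedure on short sketches before collecting full rows. Its rounds therefore have different costs, and we do not know the optimal tradeoff for that problem.
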